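# Optimal Regret and the Price of Fairness in Learning to Coordinate in Infrastructure-Less Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study a network in which an unknown number $N$ of identical users share $K$ channels, each observing only its own throughput and collisions. We determine, up to absolute constants, the smallest regret that can be guaranteed over all horizons with probability $1-\delta$. Suppose the top channels lead the others by $\epsilon$, and the cumulative throughputs of two users may never differ by more than $F$. The optimal regret is then of order**

$$N+\frac{(K-N)\ln(1/\delta)}{\epsilon}+\frac{N\ln\binom KN}{\ln F}.$$

**This holds for every $N<K$, $\epsilon\le1/8$ and $\delta\le\min\{1/K,1/100\}$, and for every $F$ above a fixed polynomial in $K$ and $\ln(1/\delta)$, including $F=\infty$. The last term is the price of fairness. In a half-loaded network it can raise the regret from $K\ln K$ to $K^2/\ln K$. Our algorithm also adapts to unknown gaps.**

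***Index Terms*— Infrastructure-less network, multi-player bandit, fairness, regret lower bound.**

## I. Introduction

Radios that share unlicensed spectrum without a controller must separate onto distinct channels, find the good channels, and share them evenly. All three tasks lose throughput. The multi-player multi-armed bandit model measures this loss as regret. The growth of regret with the horizon is well understood, but in a large network the known bounds are dominated by powers of $N$ and $K$. This paper determines how much of that loss is necessary.

Musical chairs [2] and trekking [3] achieve horizon-independent regret with high probability when $N$ is unknown. Kumar *et al.* [1] also obtain such a bound, with users who share the top channels by hopping. Their main theorem gives regret

$$O\big(NK^2+NK\ln(K/\delta)+N(K-N)\epsilon^{-2}\ln(K/\delta)\big).$$

SIC-MMAB [4] communicates through collisions and reaches the order of the centralized asymptotic bound [8]. DPE [5] reaches its exact constant, and SynCD [6] balances the regret among users. These three bounds have additive terms of degree at least four in $N$ and $K$ jointly, and [4] singles out the dependence on $N$ for further study. See [7] for a survey and [9], [10] for networks without collision feedback.

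We replace the bound of [1] by one that is optimal in all parameters at once, and we include fairness as a parameter. Two features are new to our knowledge. First, fairness forces every user to learn the whole set of top channels, and we determine what this costs. Second, in a nearly full network the users can locate the few bad channels while paying only $O(N)$ in total beyond the minimax learning cost.

Several tools are borrowed. Signalling by collisions comes from [4], coding by the time of a collision appears in [5], and virtual channels appear in [9]. We also use accept/reject learning [11], parallel prefix computation [12], expander-based matching in the spirit of [13], and isolating families in the spirit of [14].

## II. Network Model

There are $K\ge2$ channels and $1\le N\le K$ users. The users start together and run the same program with independent private randomness. In slot $t$, user $n$ transmits on a channel $I_t^n$ and observes the collision indicator $C_t^n$. If it is alone on channel $k$, it also observes an independent sample from a fixed distribution on $[0,1]$ with mean $\mu_k$.

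Let $\mu_{(1)}\ge\dots\ge\mu_{(K)}$ be the sorted means. For $N<K$ we assume $\Delta=\mu_{(N)}-\mu_{(N+1)}>0$. The $N$ best channels are the *top* channels, and any other channel has gap $\Delta_k=\mu_{(N)}-\mu_k$. The throughput of user $n$ is $Y_T^n=\sum_{t\le T}\mu_{I_t^n}(1-C_t^n)$. The regret, defined as in [1], and the *spread* are

$$R_T=T\sum_{i\le N}\mu_{(i)}-\sum_nY_T^n,\qquad D_T=\max_{n,n'}|Y_T^n-Y_T^{n'}|.$$

We seek small $R_T$ subject to $D_T\le F$ for all $T$. Taking $F=\infty$ removes the constraint.

The inputs of our algorithm are $K$, $F$, $\delta\in(0,1)$ and a guess $\epsilon\in(0,1]$ of the gap, which need not be correct. We write

$$h=K-N,\quad M=\min\{N,h\},\quad L=6+\ln(K/\delta),\quad \beta=\lceil\log_2K\rceil+1 .$$

All implicit constants are absolute. The *cost* of a procedure is the regret incurred while it runs.

## III. Proposed Algorithm

The algorithm has four phases: Orthogonalization (OR), User Estimation (UE), Channel Estimation (CE) and Fair Hopping (FH). We first describe the signalling they use.

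### A. Signalling

A user either has a *home* channel or is *homeless*. Homes are distinct, and any other channel is a *hole*. Let $\rho$ be $\sum_{i\le N}\mu_{(i)}$ minus the sum of the means of the homes. Then $\rho$ is at most the number of holes, and $\rho\le M$ if nobody is homeless.

Slots are grouped into *steps* of constant length. Every step offers two operations.

- *Test.* Some users each choose a *cell* in $[64K]$. Each learns whether another user chose the same cell.
- *Knock.* Some users choose distinct channels, none of which is the home of a knocking user. Each learns whether its target is a home, and the owner notices the knock.

A user is *active* in a step if it tests, knocks or is homeless. The *activity* of a procedure is its number of active user-steps.

**Lemma 1:** These operations can be implemented so that a step with $a$ active users costs $O(\rho+a)$. Inactive users need not know what is being computed.

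*Proof:* Split the cells into $O(1)$ classes and map each class injectively into $[K-1]$. Each class gets two slots, in both of which its testers transmit on the channels of their cells. Other homeless users transmit on channel $K$. The remaining users stay at home in the first slot, and move to channel $K$ in the second if they collided. A tested channel therefore carries only testers in the second slot.

Knocks take two further slots. The first serves targets other than $K$, with idle homeless users on channel $K$. The second serves target $K$, with those users on channel 1. In every slot only $O(a)$ homes are vacated or disturbed. ∎

To send a bit over a cell, the receiver tests it, and the sender tests it only if the bit is 1. A *timed knock* sends a number through the position of a single knock in an agreed window.

Two collective operations are used. Their participants start together and have distinct names in $[16K]$.

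- In a *scan*, each participant has a word of $O(\log K)$ bits. It learns the product of all words and the product of those with smaller names. The product is either addition or "keep the last nonempty word." Scans can thus count, number and inform their participants.
- In a *deal*, each of $p$ participants offers at most $b$ words and requests at most $b$ words. Both totals equal $q\le K$, and $b$ is known. Each word must be delivered to one request.

**Lemma 2:** A scan takes $O(\log K)$ steps. A deal takes $O(b\log K)$ steps and has activity $O((p+q)\log K)$.

*Proof:* View the names as leaves of a complete binary tree of height $H=\lceil\log_2 16K\rceil$, and give each node a cell. A node is a *fork* if both child subtrees contain participants. It is operated by the first participant of its right subtree, so each user operates at most one fork. The *agent* of a nonempty subtree is the operator of its highest fork, or its sole participant if it has no fork.

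Process the heights upwards. The first participants of two sibling subtrees test the parent's cell, and then their agents do the same. This reveals whether the parent is a fork and determines its first participant and agent. At a fork, link the operator to the two old agents, using the cells of the two children. A link from a user to itself needs no communication.

Each user has at most four links. When a link is formed, left links first, its ends exchange the colours of their earlier links. They choose the least of seven colours that neither has used. Afterwards a *tick* of 14 steps carries one bit each way over every link.

For both products, bit $i$ of the result depends only on the first $i$ bits of the factors. Here integers start with the least significant bit, and other words start with a nonemptiness flag. Hence bit $i$ of a subtree's product can reach its parent fork, of height $j$, in tick $j+i$. In a downward pass, bit $i$ of a prefix leaves that fork in tick $H-j+i$. A second downward pass distributes the total. This takes $O(\log K)$ ticks.

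In a deal, each user first serves its own requests as far as possible, so nobody both sends and receives. Two scans number the remaining offers and requests. Word $j$ is sent over cell $j$ in period $j\bmod b$. Each user has at most $b$ consecutive numbers, so it handles at most one word per period. ∎

### B. OR Phase

This phase gives the users the homes $1,\dots,N$. In a *ticket step*, each homeless user with a ticket tests that cell. Each homeless user without one makes an *attempt*: it tests a uniform cell in $[8K]$ and keeps it as its ticket if it is alone. A homeless user with a ticket is a *seeker*. Unless stated otherwise, a seeker's name is its ticket, and the owner of home $x$ has name $8K+x$.

Seekers are matched to holes using fixed tables.

**Lemma 3:** Fix a constant $\gamma>0$. For each integer $1\le q\le2K$ there is a list of $O(\ln(4K/q))$ pairs of maps $f:[8K]\to[4q]$ and $g:[K]\to[4q]$ with the following properties. Every fibre of $g$ has size at most $\lceil K/4q\rceil$. For all $A\subseteq[8K]$ and $B\subseteq[K]$ with

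$$q/2<|A|\le q,\qquad \gamma q\le|B|\le2q,$$

some pair has at least $\gamma q/64$ *good* cells, meaning cells that receive exactly one element of $A$ and exactly one of $B$.

*Proof:* Let $f$ be uniform, and let $g$ be an independent uniform permutation of $[K]$ reduced modulo $4q$. An element of $B$ shares its cell with another with probability at most $|B|/4q\le1/2$. That cell receives exactly one element of $A$ with probability at least $\frac18\cdot\frac34$. The expected number of good cells is therefore at least $3\gamma q/64$.

Expose the at most $3q$ relevant values one at a time. Changing a value of $f$, or transposing two values of the permutation, changes the count by at most 4. By Azuma's inequality, the pair fails for $(A,B)$ with probability $e^{-\Omega(q)}$. There are at most $(8eK/q)^{3q}$ choices of $(A,B)$. Hence, with positive probability, $O(\ln(4K/q))$ independent pairs serve them all. ∎

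We also use expanders [15]. There are constants $d,\gamma_0>0$ such that, for every $K$, some graph on $[K]$ of degree at most $d$ has at least $\gamma_0\min\{|U|,K-|U|\}$ edges leaving every set $U$. (Complete graphs serve for small $K$.) Replace each edge by two opposite arcs, and split the arcs into at most $4d$ matchings. Put $\gamma=\gamma_0/(64d)$.

A *meeting* for a matching and a pair $(f,g)$ runs as follows.

1. For each arc $(x,y)$ of the matching, the owner of $x$, if any, knocks on $y$, unless it has already found $y$ occupied. If $y$ is a hole, this user becomes its *guide*.
2. A seeker with ticket $x$ tests $f(x)$. In the next step, the guide of $y$ tests $g(y)$.
3. The seekers and guides who were alone test their cells again, now simultaneously. A collision pairs one seeker with one guide.
4. The guide sends the index of $y$ within its fibre, and the seeker takes $y$ as home.

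A *sweep* at scale $q$ holds one meeting for every matching and every pair in the list for $q$. The phase has three parts.

*Passes.* For $s=1,\dots,\lceil\log_2\beta\rceil$, pass $s$ starts with $2^s$ ticket steps. Eight knock steps follow. In the $j$th, a seeker with ticket $(j-1)K+x$, where $x\in[K]$, knocks on $x$ and takes it if it is a hole. Finally, $\lceil64/\gamma\rceil$ sweeps are run at each scale $q$. The scale starts at $2^{\lceil\log_2K\rceil}$ and is halved for as long as it stays at least $\max\{1,K4^{-s}\}$.

*Packing.* Cut $[K]$ into blocks of $\beta$ channels. The first user of a block becomes its *head*. Specifically, the user at offset $i$ becomes head in step $i$ if it has not been knocked on, and then knocks on the later offsets in order. Two tests tell each head whether the next block has a head.

Scans among heads and seekers give the number $N'$ of users with a home or ticket. They also give each head the number $o$ of holes before its block. The heads knock on the users whose homes exceed $N'$. All users with such homes, together with the seekers, are *movers*. There are as many movers as holes in $[N']$. Scans with the heads number the movers and tell them $N'$.

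In a last scan, mover $i$ has name $2i$ and an empty word. A head participates if its block has a hole or the next block has no head. It uses the name $2o+1$, and these names are distinct. Its word contains $o$ and the position and occupancy pattern of its block.

Mover $i$ thus hears from the last nonempty block starting at or before the $i$th hole. That hole is the $(i-o)$th channel, counted from the start of the block, that the pattern does not mark as occupied. If mover $i$ hears nothing, the hole is channel $i$. Each mover takes its hole, and the homes are now $[N']$.

*Late users.* Run $\lceil L/\beta\rceil$ periods, each with $\beta$ ticket steps. At the end of a period, the new seekers scan with the user on channel 1, who keeps $N'$ up to date, and take the next free channels. If that user does not yet exist, they use $N'=0$.

**Lemma 4:** The OR phase has a fixed duration $O(L)$. With probability at least $1-\delta/2$, it ends with homes $[N]$ and costs $O(K+(h+1)L)$.

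*Proof:* Let $Z$ be the total number of attempts. Expose them one at a time. Call an attempt a *clash* if it hits a current ticket or an earlier attempt of the same step. This has conditional probability at most $1/8$.

There are at most twice as many failed attempts as clashes. So $Z=z\ge2N$ requires at least $z/4$ clashes among the first $z$ attempts, which has probability at most $e^{-z/32}$. Hence $Z\le2N+32L$ except with probability $33e^{-L}$. Also, some user fails all its attempts with probability at most $K8^{-L}$. These probabilities sum to less than $\delta/2$.

Let $u_s$ be the number of users with neither home nor ticket after the ticket steps of pass $s$. We claim that the pass ends with at most $\max\{h+u_s,K4^{-s}\}$ seekers.

Suppose a sweep at scale $q$ starts with $a$ seekers, where $a>h+u_s$ and $q/2<a\le q$. There are $h+u_s+a\in[a,2a]$ holes. The eight knock steps ensure at least $a/8$ homes. By expansion, some matching has a set $B$ of guided holes with $\gamma q\le|B|\le2q$. By Lemma 3, one of the meetings has at least $\gamma q/64$ good cells at the start of the sweep.

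Each earlier settlement changes the ticket set and $B$ by at most one element each, so it spoils at most two of these cells. The sweep therefore settles at least $\gamma q/128$ seekers. The sweeps at scale $q$ thus reduce $a$ to at most $\max\{q/2,h+u_s\}$. Induction over the scales proves the claim.

Pass $s$ lasts $2^s+O(s^3)=O(2^s)$ steps, and the first pass costs $O(K)$. Knocks along arcs to occupied channels number $O(K)$ in total, and the heads have activity $O(K)$. Apart from these, each step of a pass or of packing costs at most a constant times the number of holes. Since $\sum_s2^su_s\le Z$, the first two parts cost

$$O\Big(K+\sum_s2^s(h+u_s+K4^{-s})\Big)=O(K+h\log K+Z).$$

A user that is homeless at the start of a late period made at least $\beta$ attempts in the preceding period or pass. The late periods therefore cost $O((h+1)L+Z)$. ∎

From now on, the *rank* of a user is its home at the end of this phase. Ranks serve as names.

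### C. UE Phase

Sending $N$ in binary to everyone would cost order $N\log K$, so most users receive less. Put $\kappa=\lceil\log_2(h+1)\rceil$ and $\bar h=2^\kappa$.

The users of rank $1\bmod\beta$ learn $N$ from user 1 by a scan. Each knocks on the $i$th next user of its block in step $i+\kappa$. It then knocks on those users of its block whose rank is at most $h$ or exceeds $N-K^{1/4}$. These users learn $N$ in one more scan.

**Lemma 5:** The UE phase lasts $O(\log K)$ steps, costs $O(K+h\log K)$ and tells everyone $\bar h$.

*Proof:* There are $O(N)$ knocks, the scans have $O(K/\beta+h+K^{1/4})$ participants, and $\rho\le h$. Apply Lemmas 1 and 2. ∎

If $\kappa=0$, then $N=K$ and the users hop cyclically over all channels forever. In the remaining phases, $h\ge1$ and $h<\bar h\le2h$.

### D. CE Phase

This phase runs in rounds. With $r_0=\lceil\log_2(1/\epsilon)\rceil$, round $r$ uses

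$$\eta=2^{-r},\qquad L_r=L+2\ln(1+|r-r_0|),\qquad \lambda_r=2^rL_r,\qquad n_r=\lceil8\cdot4^rL_r\rceil.$$

An *estimate* is the average of $n_r$ fresh samples, rounded to the nearest multiple of $\eta$.

The state consists of the homes, each *open* or *closed*, a set $Q$ of candidate holes, and a threshold $\theta$. Initially all homes are open, $Q=\{N+1,\dots,K\}$ and $\theta=0$. We analyse Subroutine 1 first and then give its distributed implementation.

**Subroutine 1** Round $r$ of the CE Phase

```
1: Estimate every open home. Call it low if its estimate is ≤ θ + 3η.
2: Set m = min{|Q|, number of low homes}. If m < |Q|, close every
   home that is not low. If m = 0, stop.
3: The owners of the m low homes with smallest estimates are explorers.
   Share Q among them, at most b = ⌈|Q|/m⌉ channels each.
4: Each explorer estimates its home afresh, and each channel of its share.
5: Sort these m + |Q| channels by decreasing estimate. The first m become
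   the explorers' open homes. Set θ to the estimate of the next one.
   Let Q be the channels after the first m with estimate ≥ θ − 4η.
```

The rounds may be run a second time in the FH phase, and each uses at most $2K$ averages. By Hoeffding's inequality, all averages in both runs are within $\eta/4$ of their means except with probability $8K\sum_re^{-L_r}<\delta/2$. We work on this event, so every estimate has error at most $\eta$.

Let $h_r$ count the non-top channels with $\Delta_k\le14\cdot2^{-r}$. Put

$$\bar r=\lfloor\log_2(28/\Delta)\rfloor,\qquad E=\sum_{r\le\bar r}h_r\lambda_r,\qquad \phi(x)=\frac{L+\ln(1+|\log_2(x/\epsilon)|)}{x}.$$

We have $3/2\le\lambda_{r+1}/\lambda_r\le3$, $h_1=h$ and $h_{\bar r-1}\ge1$. Geometric summation gives

$$hL+\lambda_{\bar r}=O(E),\qquad E=O\Big(\sum_k\phi(\Delta_k)\Big),\qquad E=O(h\lambda_{\bar r}),\qquad \lambda_{\bar r}=O(\phi(\Delta)).\tag{1}$$

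Sums over $k$ involving $\Delta_k$ range over the non-top channels.

**Lemma 6:** The rounds stop by round $\bar r$, and all homes are then top channels. At the start of each round, at most $m$ homes are not top. If $m\ge1$, then $|Q|\le h_r$. A sampling slot in line 1 or 4 costs at most $22\eta m$.

*Proof:* We show that each round starts with two properties, both of which hold for $r=1$.

(a) Closed homes are top, every top channel is a home or lies in $Q$, and $Q\ne\emptyset$.

(b) Open homes have mean at least $\theta-6\eta$. Channels in $Q$ have means in $[\theta-10\eta,\theta+2\eta]$.

By (a), the number $z$ of non-top homes equals the number of top channels in $Q$. An open home that is not low has mean at least $\theta+3\eta$. It beats every channel in $Q$ and is therefore top. Thus closing is correct and $z\le m$. In particular, $m=0$ implies that all homes are top.

By (b), $\rho\le8\eta z$. An explorer's home has mean at most $\theta+4\eta$, so visiting $Q$ loses at most a further $14\eta$ per explorer. This proves the cost bound.

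If $m\ge1$, then some channel of $Q$ or some low home is top. Hence $\mu_{(N)}\le\theta+4\eta$. The homes and $Q$ together contain exactly $|Q|$ non-top channels, each of mean at least $\theta-10\eta$. So $|Q|\le h_r$. As $h_{\bar r}=0$, the rounds stop by round $\bar r$.

It remains to propagate (a) and (b). Let $\theta'$ be the new threshold. The explorers' new homes have mean at least $\theta'-\eta$. Another open home can exist only if $m=|Q|$. In that case, the first $m+1$ sorted channels include an old explorer home, whose mean is at least $\theta'-\eta$. By the choice in line 3, the open home of every non-explorer then has mean at least $\theta'-3\eta$.

The new $Q$ is nonempty and has means in $[\theta'-5\eta,\theta'+\eta]$. Halving $\eta$ gives (b). A discarded channel has mean at most $\theta'-4\eta$, below that of every open home. If it were top, some home would be non-top, hence open and worse than it. This contradiction proves (a). ∎

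*Implementing lines 3–5.* The set $Q$ is stored by *holders*, who know $\theta$, $|Q|$ and a bound on their loads. Initially the users of rank at most $M$ split $Q$ evenly. Later, the holders are the previous round's explorers.

Scans pass these numbers to the explorers and number them, and a deal shares out $Q$. Line 4 takes $(b+1)n_r$ steps. Its estimates take at most 17 values, from $\theta-11\eta$ to $\theta+5\eta$. One scan per value therefore identifies the first $m$ channels and the new threshold, with ties broken in scan order. Another deal gives each explorer one of these channels. All homes change simultaneously at the end.

*Implementing lines 1–2.* Contacting all $N$ users in every round is too expensive. In early rounds we therefore sample for longer, so that fewer users need to report. Put $c_r=\bar h\lambda_r$, and let $G=G_r$ be the largest power of two not exceeding $\max\{1,(K/c_r)^{1/4}\}$.

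Form groups of $G$ consecutive ranks. These partitions refine one another as $r$ grows. The members of an incomplete last group know its size from the UE phase. Each user knows the homes in its group, which are initially the ranks. The first member of a group is its *captain*, and each run of $\beta$ captains has its first member as *chief*.

The following procedure is used up to and including the first round with $m<|Q|$.

1. Each group hops cyclically over its homes for $Gn_r$ steps. Its captain estimates all of them.
2. All users temporarily use their ranks as homes. The chiefs learn $N$, $|Q|$ and $\theta$ by scans with the holders.
3. For $r\ge2$, each chief sends a number $v$ to its captains by knocking on the $i$th in step $i+v$. If $c_{r-1}\le K$, then $v=\theta/\eta\le2^r$. Otherwise everyone was a captain in the previous round, and $v\le16$ encodes the change in $\theta$.
4. Low estimates take at most 11 values. Each captain reports its count for each value by a timed knock, in its own window of $G+1$ steps.
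5. Scans among chiefs and holders determine $m$ and the number of explorers in each group. Timed knocks tell each captain that number and whether $m<|Q|$. The captain knocks on its explorers. If $m<|Q|$, it also knocks on all its members in a separate window.
6. The users return to their actual homes for lines 3–5. If $m=|Q|$, then $b=1$ and the holders' loads are at most two, so these lines can be padded to a known length. In that case the users afterwards revisit their rank channels. Each explorer sends its new home to each group member, with one knock per 1-bit, in a window reserved for that ordered pair. Everyone then returns home.

After the first round with $m<|Q|$, at most $M$ homes remain open. Their owners perform lines 1–2 by sampling their own homes and scanning. They also join the scans of lines 3–5, and so keep track of $\theta$ and the schedule. Everyone else stays inactive.

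The first participant of the scan that finds $m=0$ becomes the *announcer*. The CE phase lasts exactly $K^{13}$ steps. If the rounds stop earlier, the users wait at home. Otherwise they abandon the current round and return home. The cutoff ensures that $r=O(\log K)$, so $\theta$ fits in a word.

**Lemma 7:** The CE phase costs

$$O\big(K+E+\min\{h\lambda_{\bar r},\,N\ln^2(2M)\}\big).$$

*Proof:* Let $q_r$ be the size of $Q$ at the start of round $r$, with $q_0=h$. The number $z$ of non-top homes is at most $m$. It is also at most the number of holders. Indeed, $z\le M$ initially, and later either the previous round had $m=|Q|$ or all its non-explorers' homes were closed.

Each holder stores $O(q_{r-1}/\text{number of holders})$ channels, and $\rho\le z$. By Lemmas 1 and 2, the signalling of holders and explorers in lines 3–5 costs $O(q_{r-1}\log K)$. By Lemma 6, their sampling costs $O(h_r\lambda_r)$. These terms sum to $O(E)$.

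In the group procedure, sampling costs $O(Gm\lambda_r)$. Signalling lasts $O(G^2\log K)$ steps, plus $2^r$ steps if $c_{r-1}\le K$, and has $\rho\le M$. Its activity is $O(N/G+MG\log K)$, plus $N$ in one round only. After that procedure is dropped, the corresponding cost is $O(m\lambda_r+M\log K)$ per round.

For $c_r\le K$, these costs are

$$O(G^2c_r+K/G)=O\big(K^{3/4}c_r^{1/4}\big).$$

They sum to $O(K)$ because $c_r$ grows geometrically. For $c_r>K$ we have $G=1$, and the cost is $O(h_r\lambda_r+X)$, where $X=N+M\ln K$. The one round with $c_{r-1}\le K<c_r$ adds $O(K)$.

We bound the sum of the terms $X$ in two ways. First, $X=O(c_r)$ whenever $c_r>K$, so the sum is $O(h\lambda_{\bar r})$. Second, the rounds with $\lambda_r\ge X$ contribute $O(\lambda_{\bar r})=O(E)$, and the others are counted as follows.

- If $h\le N$, then $X=O(N\ln2h)$. The remaining rounds satisfy $K<c_r<\bar hX$, so there are $O(\ln2h)$ of them.
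- If $h>N$, they satisfy $2^r=O(N)$, so there are $O(\ln2N)$ of them. Since $N\ln K\le N\ln N+K$, they contribute $O(N\ln^2(2N)+hL)$.

Waiting after the stop costs nothing, and (1) completes the proof. ∎

### E. FH Phase

During the first $K$ steps, the announcer, if there is one, knocks on every channel other than its home. It thereby learns the set $S$ of top channels. Every other user learns whether there is an announcer.

*Case 1: there is an announcer.* Order all subsets $U\subseteq[K]$ by increasing $\binom K{|U|}$, with a fixed rule for ties. The index of $S$ is at most $(K+1)\binom KN$. The announcer writes it in base $V=2^v$, where $v=\min\{K,\lfloor\frac12\log_2F\rfloor\}$.

Each digit takes a frame of $VK$ steps. To send digit $j$, the announcer knocks on each other home $x$ in step $jK+x$. A silent frame ends the message. All users then hop cyclically over $S$, starting from their homes.

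*Case 2: there is no announcer.* A scan tells everyone $N$. The users restart Subroutine 1 from its initial state and keep the whole state public. Each joint choice of channels in lines 1 and 4 is held for $N\lceil n_r/N\rceil$ slots, while the users rotate through its $N$ channels. Each user publishes its sample averages to accuracy $\eta/4$. The mean of the published values is rounded to a multiple of $\eta$, so the total error is still at most $\eta$.

To publish a bit, the users take their rank channels for $N-1$ slots. The sender visits each other user in turn if the bit is 1, and stays in place otherwise. Everyone now knows the schedule of these slots. They repeat it under the other $N-1$ cyclic shifts of the users. When the rounds stop, the users hop cyclically over the top channels.

**Lemma 8:** There is a constant $C_0$ such that the following holds for $F\ge F_0:=C_0(K^{13}+\ln(1/\delta))$. The FH phase costs $O(K+E+N\ln\binom KN/\ln F)$, and $D_T\le F$ for every $T$.

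*Proof:* In Case 1 we have $\rho=0$, so only knocks cost anything. There are $O(1+\ln\binom KN/\ln F)$ digits, each needing fewer than $N$ knocks. The final hopping has zero regret.

In Case 2 the rounds did not stop within $K^{13}$ steps. Round $r$ lasts $O(Kn_r)$ steps, so all rounds together last $O(K\lambda_{\bar r}^2)$ steps. Hence $\lambda_{\bar r}=\Omega(K^6)$.

Sampling in the second run costs $O(E+K^3\bar r)$ by Lemma 6. Round $r$ publishes $O(NKr)$ bits, at a cost of at most $N^3$ each. Everything other than the term $E$ thus costs

$$O(K^5\bar r^{\,2})=O\big(K^5\lambda_{\bar r}^{1/6}\big)=O(\lambda_{\bar r})=O(E).$$

The spread grows by at most one per slot. The final hopping of Case 1, or the restart of Case 2, begins within $O(L+K^{13}+K^2\sqrt F)$ slots. After that, time is divided into stretches of at most $N^2$ slots, in each of which all users gain the same throughput. So $D_T=O(L+K^{13}+K^2\sqrt F)$, which is at most $F$ if $C_0$ is large enough. ∎

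### F. Regret Bounds

**Theorem 1:** Let $1\le N\le K$ and $F_0\le F\le\infty$. With probability at least $1-\delta$, simultaneously for all $T$, the proposed algorithm has $D_T\le F$ and

$$R_T=O\left(N+L+\frac{N\ln\binom KN}{\ln F}+\min\Big\{h\,\phi(\Delta),\ \sum_k\phi(\Delta_k)+N\ln^2(2M)\Big\}\right).\tag{2}$$

The minimum is taken to be zero when $N=K$. In particular, if $N<K$ and $\Delta\ge\epsilon$, then

$$R_T=O\left(N+\frac{(K-N)\ln(K/\delta)}{\epsilon}+\frac{N\ln\binom KN}{\ln F}\right).\tag{3}$$

*Proof:* With probability at least $1-\delta$, the OR phase succeeds and all averages are accurate. Add the costs in Lemmas 4, 5, 7 and 8, and use (1) and $K=N+h$. For (3), note that $\phi(\Delta)=O(L/\epsilon)$ when $\Delta\ge\epsilon$. ∎

The next theorem shows that each of the three terms is needed.

**Theorem 2:** Let $1\le N<K$, $\epsilon\le1/8$, $\delta\le1/100$ and $K\le F\le\infty$. Consider any algorithm, which may depend on all these parameters. Suppose that, on every instance with $\Delta\ge\epsilon$, it has $\sup_TR_T\le B$ and $\sup_TD_T\le F$ with probability at least $1-\delta$. Then

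$$B=\Omega\left(N+\frac{(K-N)\ln(1/\delta)}{\epsilon}+\frac{N\ln\binom KN}{\ln F}\right).$$

*Proof:* We treat the terms separately.

*Learning.* This is a standard change of measure, as in [8]. Take Bernoulli channels: $N-1$ of mean $\frac12+2\epsilon$, one of mean $\frac12+\epsilon$, and $h$ of mean $\frac12$. Each collision-free use of one of the last $h$ costs at least $\epsilon$. On the guaranteed event, at least half of them are ever sampled at most $x=\lfloor2B/(\epsilon h)\rfloor$ times. So for some such channel $k$, the event $\mathcal A$ that it is sampled at most $x$ times has probability at least $0.49$.

Raise $\mu_k$ to $\frac12+2\epsilon$. The gap is still $\epsilon$, and $\mathcal A$ now forces unbounded regret, so it has probability at most $\delta$. The event depends on channel $k$ only through its first $x$ samples. The data-processing inequality for the Kullback–Leibler divergence gives

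$$16\epsilon^2x\ \ge\ x\,\mathrm{kl}\big(\tfrac12,\tfrac12+2\epsilon\big)\ \ge\ 0.49\ln\tfrac1\delta-\ln2\ \ge\ \tfrac14\ln\tfrac1\delta .$$

Thus $B\ge h\ln(1/\delta)/(128\epsilon)$.

*Separation.* If $h\ge N$, the last bound gives $B=\Omega(N)$. Otherwise $N\ge2$ and $K<2N$. In the first slot, the users choose independently from a common distribution. Channels of probability at least $1/(2K)$ carry at least half its mass. A given user therefore collides with probability at least $\frac12(1-e^{-1/8})>1/18$. With probability at least $1/36>\delta$, at least $N/36$ users collide. On the instance above, this gives $B\ge N/72$.

*Fairness.* We may assume $F<\infty$ and $B\le NK$. Let $T=\lceil C_1K^8F^2\rceil$ for a large constant $C_1$.

Draw $p_1,\dots,p_K$ independently and uniformly from $[\frac12,1]$. Given these, draw independent Bernoulli$(p_k)$ variables $W_{k,t}$. Independently draw a uniform set $S$ of $N$ channels. In slot $t$, channel $k$ pays $W_{k,t}$ if $k\in S$, and 0 otherwise. Every such instance has gap at least $1/2$.

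Say that a user *succeeds* in a slot if it is alone on a channel of $S$, and *fails* otherwise. If $R_T\le B$, there are at most $2B$ failures in total. Each channel of $S$ then carries at least $T-2B\ge T/2$ successes.

We first show that fairness makes every user succeed on every channel of $S$. Let $s_k^n$ count the successes of user $n$ on channel $k$ up to time $T$. Then

$$Y_T^n-Y_T^{n'}=\sum_{k\in S}(s_k^n-s_k^{n'})p_k .$$

Condition on $S$, the users' randomness and all $W_{k,t}$ with $t\le T$. This fixes the counts and leaves the $p_k$ independent. Let $J_k$ be the maximum of the conditional density of $p_k$. Bayes' rule bounds its expectation by the Shtarkov sum [16]:

$$\mathbb E J_k\le2\sum_{j=0}^T\binom Tj\Big(\frac jT\Big)^j\Big(1-\frac jT\Big)^{T-j}=O(\sqrt T).$$

The last step holds because Stirling's formula bounds each term with $0<j<T$ by $\sqrt{T/(j(T-j))}$.

If $|s_k^n-s_k^{n'}|\ge T/(2N)$, then, given the other means, $D_T\le F$ confines $p_k$ to an interval of length at most $4NF/T$. Sum over the at most $K^3$ triples $(n,n',k)$. The probability that $D_T\le F$ while some count difference is this large is $O(K^4F/\sqrt T)\le1/4$.

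Consequently, with probability at least $1/2$, we have $R_T\le B$ and all count differences are below $T/(2N)$. On this event, each channel of $S$ has a user with at least $T/(2N)$ successes, so every user succeeds on it. Moreover, some user fails at most $2B/N$ times.

Now fix only the users' randomness and the variables $W_{k,t}$, so that $S$ is still uniform. A user's history up to time $T$ is determined by the list of its failed slots, each marked "collision" or "alone outside $S$." Indeed, in every other slot it observes the known value $W_{k,t}$ of its chosen channel. The list therefore determines the set of channels on which that user succeeds.

On the event above, $S$ thus belongs to a fixed family of at most $N(2T+1)^{2B/N}$ sets. Hence

$$N(2T+1)^{2B/N}\ge\frac12\binom KN,\qquad\text{and so}\qquad B+\frac N2\ge\frac{N\ln\binom KN}{2\ln(2T+1)}.$$

Since $\ln(2T+1)=O(\ln F)$ and $B=\Omega(N)$, the theorem follows. ∎

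For $\epsilon\le1/8$, $\delta\le\min\{1/K,1/100\}$ and $F\ge F_0$, Theorem 2 matches (3) for every $N<K$.

## IV. Comparison and Analysis

The table compares proved upper bounds, up to constants. Those of [4]–[6] concern expected regret. Taking $\delta=1/(2NT)$ turns (2) into a bound of that kind.

| Algorithm | Learning term | Remaining terms |
|---|---|---|
| Kumar *et al.* [1] | $Nh\,\epsilon^{-2}\ln(K/\delta)$ | $NK^2+NK\ln(K/\delta)$ |
| SIC-MMAB [4] | $\sum_k\ln T/\Delta_k$ | $NK\ln T+N^3K\ln^2(\ln T/\Delta^2)$ |
| DPE [5] | asymptotically optimal | polynomial in $N$, $K$ and inverse gaps |
| SynCD [6] | $\sum_k\ln T/\Delta_k$ | $N^3\big(K\ln(2/\Delta)+\ln\ln T\big)$ |
| Theorem 1, $F=\infty$ | $\sum_k\phi(\Delta_k)$ | $N\ln^2(2M)$ |
| Theorem 1, any $F\ge F_0$ | $\sum_k\phi(\Delta_k)$ | $N\ln\binom KN/\ln K\le NM$ |

The last row follows from (2) because

$$\frac{\ln\binom KN}{\ln K}\ge\frac{M}{1+\log_2M}=\Omega\big(\ln^2(2M)\big).$$

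In the last two rows, a wrong guess $\epsilon$ enters only through an iterated logarithm.

Two examples show the scale. Fix the gap, let $\delta=1/K$, and let $K$ grow. For $N=K-1$, the bound of [1] has order $K^3$, whereas the optimal regret is $\Theta(K)$ for every $F\ge F_0$. For $N=K/2$, the optimal regret is $\Theta(K\ln K)$ without fairness and $\Theta(K^2/\ln K)$ with $F=F_0$. Keeping the smaller rate requires allowing a spread of $\exp(\Omega(K/\ln K))$.

These comparisons concern orders of regret. Our constants are large, and the tables of Lemma 3 are shown to exist rather than constructed efficiently. We do not improve the asymptotic constant of [5], and we make no claim to improve the collision counts of [1], [3].

## V. Conclusions and Future Directions

We determined the optimal high-confidence regret of an infrastructure-less network at every load $N<K$. It is the sum of a separation cost, a learning cost and a fairness cost, and one algorithm attains it without knowing $N$.

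The exponent 13 in $F_0$ has not been optimized. Theorem 2 already holds for $F\ge K$, and matching it in the range $K\le F<F_0$ remains open. Explicit tables and smaller constants would also be needed for practical use.
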